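# THE GAP BETWEEN THE HOPF AND THE LAX-OLEINIK FORMULAS AS A FUNCTION OF TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the uniform distance $\gamma(t)$ between the Hopf and the Lax-Oleinik formulas depends on time, for extended-real-valued data for which both formulas give proper functions. In finite dimensions, coincidence at one time implies coincidence at all later times, and at all earlier times if the initial function is convex. For closed convex data we determine all possible functions $\gamma$ in two settings. In finite dimension at least three, they are the constant $+\infty$ and the finite, nonnegative, nondecreasing convex functions with $\gamma(t)/t$ nonincreasing. In an infinite dimensional separable reflexive space, convexity is dropped from this description and the values on an arbitrary analytic set may be replaced by $+\infty$. In every nonreflexive Banach space, all the latter functions occur with Lipschitzian Hamiltonians. We also show that, for closed convex sets $A$ and $B$, the closedness of $A+tB$ is independent of $t>0$ in finite dimensions, whereas in every infinite dimensional Banach space it can fail exactly on any prescribed analytic set of times.

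*Mathematics Subject Classification.* Primary: 49L25, 49N15. Secondary: 35F21, 52A20, 52A41, 54H05.

*Key words and phrases.* Analytic sets, duality gap, Hamilton-Jacobi equations, Hopf formula, infimal convolution, Lax-Oleinik formula, Minkowski sums.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. An initial function $g:X\to\mathbb R\cup\{+\infty\}$ and a Hamiltonian $H:X^*\to\mathbb R\cup\{+\infty\}$ define the Cauchy problem

$$\frac{\partial w}{\partial t}(x,t)+H(Dw(x,t))=0,\qquad w(x,0)=g(x). \tag{1}$$

There are two classical candidates for its solution ([9], [13], [4]). For $t\in\mathbb P:=(0,+\infty)$, they are the Hopf and the Lax-Oleinik functions

$$v(x,t):=(g^*+tH)^*(x), \tag{2}$$

$$u(x,t):=\inf\{g(a)+th(b):\ a+tb=x\},\qquad h:=H^*. \tag{3}$$

Their use for semicontinuous data is developed in [2], [10], [15]; see also the survey [16]. Penot and Volle [15] consider the two formulas side by side, for data which need not be finite, continuous or convex. One always has $v\le u$, and under the assumptions of [15, Theorems 6.2 and 6.8] the solutions of (1) lie between these two functions.

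For closed convex data on a reflexive space, [15, Theorem 5.4] gives $u=v$ under the Attouch-Brézis condition [3]. That sufficient condition does not involve $t$, so it yields coincidence at all times at once. Exact criteria are also known in convex duality, in terms of sums of epigraphs [8] or of approximate subdifferentials [6]. They apply to the pair $(g^*,tH)$ for a fixed $t$ and do not compare different times. If the two formulas agree at one time, must they agree at the others? More generally, which functions of $t$ can be the distance between $u(\cdot,t)$ and $v(\cdot,t)$? To our knowledge these questions have not been considered.

Our aim is to answer them. In Section 2 we show that a finite discrepancy between $u$ and $v$ propagates along straight lines. In Section 3 we prove that, in finite dimensions, coincidence persists forward in time, and also backward when $g$ is convex. We also classify the distance functions of closed convex data in finite dimension at least three. Section 4 gives the corresponding classification for infinite dimensional separable reflexive spaces, where the formulas may agree at exactly one time, or at all times but one. Section 5 deals with attainment in (3) and with the closedness of the sets $A+tB$.

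Conjugates are taken with respect to the pairing $\langle\cdot,\cdot\rangle$ of $X$ and $X^*$, so that $h$ is a function on $X$. We write $\iota_A$ for the function equal to $0$ on $A$ and to $+\infty$ elsewhere, and l.s.c. for lower semicontinuous. Standard facts of convex analysis are taken from [18], [20]. We always make the nondegeneracy assumptions of [15]:

$$\operatorname{dom}g\ne\emptyset,\qquad \operatorname{dom}h\neq\emptyset,\qquad \operatorname{dom}g^*\cap\operatorname{dom}H\ne\emptyset. \tag{4}$$

Then $u(\cdot,t)$ and $v(\cdot,t)$ are proper, and $u(\cdot,t)^*=g^*+tH^{**}$. The data are called *closed convex* if $g=g^{**}$ and $H=H^{**}$. In that case

$$v(\cdot,t)=u(\cdot,t)^{**}\ \text{ is the l.s.c. hull of }u(\cdot,t). \tag{5}$$

Any two proper l.s.c. convex functions $g,h$ which are bounded below provide closed convex data satisfying (4), with $H:=h^*$.

The *gap function* of the data is

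$$\gamma(t):=\min\{c\in[0,+\infty]:\ u(\cdot,t)\le v(\cdot,t)+c\}.$$

It is useful to separate its two sources. We set

$$\gamma_0(t):=\sup\{u(x,t)-v(x,t):\ u(x,t)<+\infty\},$$

$$\Sigma:=\{t\in\mathbb P:\ \operatorname{dom}u(\cdot,t)\ne\operatorname{dom}v(\cdot,t)\}.$$

Thus $\gamma=+\infty$ on $\Sigma$ and $\gamma=\gamma_0$ elsewhere. For closed convex data, (5) shows that a gap can occur only when both $g$ and $h$ take the value $+\infty$, as they do in attainability problems. It also shows that $\gamma_0$ and $\Sigma$ are unchanged when $g$ and $h$ are extended by $+\infty$ from a closed subspace to a larger space.

Finally, $\mathcal Q$ denotes the set of nondecreasing functions $\varphi:\mathbb P\to[0,+\infty)$ such that $\varphi(t)/t$ is nonincreasing. Apart from $0$, these are the functions called quasiconcave in interpolation theory [5].

## 2. The propagation of finite gaps

In this section $X$ is arbitrary. Two examples show the different effects of a lack of convexity in $g$ and in $H$. We write $r_+:=\max(r,0)$.

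**Example 2.1.** Let $X=\mathbb R$, $g(x)=\min(|x-1|,|x+1|)$ and $H(p)=|p|$. Then $u(x,t)=(g(x)-t)_+$ and $v(x,t)=(|x|-1-t)_+$. Hence $\gamma(t)=(1-t)_+$, and the gap closes in finite time.

**Example 2.2.** Let $X=\mathbb R$, $g(x)=(|x|-1)_+$ and $H(p)=(1-|p|)_+$. Then $u(x,t)=g(x)$ and $v(x,t)=\max(|x|-1,-t)$. Hence $\gamma(t)=\min(1,t)$, which belongs to $\mathcal Q$ and is not convex.

**Proposition 2.1.** *The function $\gamma_0(t)/t$ is nonincreasing. If $g$ is convex, then $\gamma_0$ is also nondecreasing, so that either $\gamma_0\in\mathcal Q$ or $\gamma_0\equiv+\infty$.*

*Proof.* Given $a\in\operatorname{dom}g$ and $b\in\operatorname{dom}h$, put

$$U(t):=g(a)+th(b)-u(a+tb,t),\qquad V(t):=g(a)+th(b)-v(a+tb,t).$$

Then $0\le U\le V<+\infty$ and $V-U\le\gamma_0$. With $p$ ranging over $\operatorname{dom}g^*\cap\operatorname{dom}H$, we have

$$V(t)=\inf_p\Big[\big(g(a)+g^*(p)-\langle p,a\rangle\big)+t\big(h(b)+H(p)-\langle p,b\rangle\big)\Big].$$

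Both coefficients are nonnegative, so $V\in\mathcal Q$. On the other hand,

$$U(t)=\sup_{y\in X}\Big[g(a)-g(a-y)-t\big(h(b+y/t)-h(b)\big)\Big],$$

$$\frac{U(t)}t=\sup_{z\in X}\Big[h(b)-h(b+z)-\frac{g(a-tz)-g(a)}t\Big].$$

The difference quotients of a convex function are monotone. Since $h$ is convex, $U$ is nondecreasing. If $g$ is convex, $U(t)/t$ is nonincreasing.

Now let $u(x,s)<+\infty$ and $\varepsilon>0$. Choose $a,b$ with $a+sb=x$ and $U(s)\le\varepsilon$, and note that $V(s)\ge u(x,s)-v(x,s)$. For $t\le s$ we get

$$\gamma_0(t)\ge V(t)-U(t)\ge (t/s)V(s)-\varepsilon .$$

For $t\ge s$ and $g$ convex we get $\gamma_0(t)\ge V(s)-\varepsilon t/s$. It remains to let $\varepsilon\to0$ and to take the supremum over $x$. □

This argument needs a finite value of $u$ in order to select a line, so it gives no information on $\Sigma$.

## 3. The finite dimensional case

Throughout this section $X$ is finite dimensional. The main step is an induction on faces, in the spirit of facial reduction [7]. The faces which occur can be indexed independently of $t$. However, after passing to a face, the functions defining $v$ need no longer be the conjugates of those defining $u$. We therefore prove a more general statement.

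**Lemma 3.1.** *Let $f_1,f_2$ be proper convex functions on $X$, not necessarily l.s.c. Let $D\subset X^*$ be a nonempty convex set, and let $\phi_1,\phi_2:D\to\mathbb R$ be convex, with $f_i^*\le\phi_i$ on $D$. For $t\in\mathbb P$ set*

$$u_t(x):=\inf_{a+tb=x}\big(f_1(a)+tf_2(b)\big),\qquad v_t(x):=\sup_{p\in D}\big(\langle p,x\rangle-\phi_1(p)-t\phi_2(p)\big),$$

*and let $\Gamma(t)$ be the least $c\in[0,+\infty]$ such that $u_t\le v_t+c$. Then either $\Gamma\equiv+\infty$, or there is a nonempty bounded set $K\subset\mathbb R_+^2$ such that*

$$\Gamma(t)=\sup_{(\alpha,\beta)\in K}(\alpha+\beta t)\qquad\text{for all }t\in\mathbb P. \tag{6}$$

*Proof.* Let $A_i:=\operatorname{dom}f_i$. We use induction on $d:=\dim A_1+\dim A_2$. Suppose $c:=\Gamma(s)$ is finite for some $s\in\mathbb P$. A concave function has the same supremum over a convex set and over its relative interior, so we may assume that $D$ is relatively open.

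*Step 1: points off the relative boundary.* Let $D_0:=\operatorname{dom}f_1^*\cap\operatorname{dom}f_2^*$. We have $u_t^*=f_1^*+tf_2^*$. By [18, Theorems 7.4 and 12.2], $v_t^*$ equals $\phi_1+t\phi_2$ on $D$ and $+\infty$ outside $\overline D$. Since $v_s^*\le u_s^*+c$, we get $D\subset D_0\subset\overline D$, hence $D=\operatorname{ri}D_0$. Moreover, the nonnegative functions $\delta_i:=\phi_i-f_i^*$ satisfy $\delta_1+s\delta_2\le c$ on $D$. Put

$$\Gamma_0(t):=\sup_{p\in D}\big(\delta_1(p)+t\delta_2(p)\big).$$

The same conjugation at time $t$ gives $\Gamma_0(t)\le\Gamma(t)$. The supremum defining $u_t^{**}$ can be restricted to $D$, so that $u_t^{**}\le v_t+\Gamma_0(t)$. The proper convex function $u_t$ agrees with $u_t^{**}$ off the relative boundary of its domain $A_1+tA_2$. Hence $u_t\le v_t+\Gamma_0(t)$ off that boundary. If $d=0$, the boundary is empty and $\Gamma=\Gamma_0$.

*Step 2: supporting hyperplanes.* Let $N$ be the set of $q\in X^*$ which are bounded above on $A_1$ and on $A_2$, and nonconstant on at least one of them. For $q\in N$ put $\sigma_i(q):=\sup_{A_i}q$ and

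$$M_{q,t}:=\{x:\ \langle q,x\rangle=\sigma_1(q)+t\sigma_2(q)\}.$$

These hyperplanes cover the relative boundary of $A_1+tA_2$. Let $\Gamma_q(t)$ be the least $c'\in[0,+\infty]$ such that $u_t\le v_t+c'$ on $M_{q,t}$. Then $\Gamma$ is the supremum of $\Gamma_0$ and of the functions $\Gamma_q$. Since $N$ does not depend on $t$, it suffices to show that each $\Gamma_q$ has the form (6). The union of the corresponding sets $K$ is then bounded, because $\alpha+\beta s\le c$ on it.

*Step 3: passage to a face.* Fix $q\in N$ and write $\sigma_i:=\sigma_i(q)$. For $r\ge0$ we have

$$f_i^*(p+rq)\le f_i^*(p)+r\sigma_i .$$

Thus $D_0+rq\subset D_0$, and hence $D+rq\subset D$. Since $\delta_i$ is bounded, for each $p\in D$ the convex function $r\mapsto\phi_i(p+rq)-r\sigma_i$ is bounded above on $\mathbb R_+$. It is therefore nonincreasing. Let $\psi_i(p)\in[-\infty,+\infty)$ be its limit as $r\to+\infty$. Then

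$$v_t(x)=\sup_{p\in D}\big(\langle p,x\rangle-\psi_1(p)-t\psi_2(p)\big)\qquad\text{for }x\in M_{q,t}. \tag{7}$$

Each $\psi_i$ is convex on the relatively open set $D$, so it is either finite everywhere or identically $-\infty$. If one of them is identically $-\infty$, then $v_t=+\infty$ on $M_{q,t}$ for every $t$, and $\Gamma_q\equiv0$.

Suppose both are finite. They satisfy $\psi_i(p+rq)=\psi_i(p)+r\sigma_i$ for $r\ge0$, and this formula extends them to convex functions on $D':=D+\mathbb Rq$. Let $f_i':=f_i+\iota_{\{q=\sigma_i\}}$, and define $u_t',v_t'$ from $f_i',\psi_i,D'$ as in the statement. By (7) and the definition of $\sigma_i$,

$$u'_t=u_t+\iota_{M_{q,t}},\qquad v'_t=v_t+\iota_{M_{q,t}} .$$

The function $v'_s$ is proper, being the conjugate of a proper convex function in finite dimensions. As $u_s'\le v_s'+c$, both $f_1'$ and $f_2'$ are proper. Furthermore, $(f_i')^*\le\phi_i$ on $D$ and $(f_i')^*(p+rq)=(f_i')^*(p)+r\sigma_i$ for all real $r$. It follows that $(f_i')^*\le\psi_i$ on $D'$. Finally, $\dim\operatorname{dom}f_1'+\dim\operatorname{dom}f_2'<d$, since $q$ is nonconstant on $A_1$ or on $A_2$. The induction hypothesis applies, and as $\Gamma_q(s)\le c$, it shows that $\Gamma_q$ has the form (6). □

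**Theorem 3.2.** *Let $X$ be finite dimensional. If $g$ and $H$ are convex, then either $\gamma\equiv+\infty$ or $\gamma$ is a convex member of $\mathcal Q$. Conversely, if $\dim X\ge3$, each of these functions is the gap function of some closed convex data.*

*Proof.* The first assertion is Lemma 3.1 with $f_1=g$, $f_2=h$, $\phi_1=g^*$, $\phi_2=H$ and $D=\operatorname{dom}g^*\cap\operatorname{dom}H$.

To obtain $\gamma\equiv+\infty$, take for $g$ and $h$ the indicator functions of $\{(\xi,r)\in\mathbb R^2:\xi\ge e^r\}$ and of $\{0\}\times\mathbb R$. Then $u(\cdot,t)$ is the indicator function of an open half-plane.

Now let $\varphi\in\mathcal Q$ be convex. We use the familiar fact that the values of a convex function on a disc can be raised arbitrarily on the boundary circle. The right tangent lines of $\varphi$ have nonnegative slopes and intercepts. Taking them at a dense sequence of points, we get $\varphi(t)=\sup_k(\alpha_k+\beta_kt)$ with $\alpha_k,\beta_k\in[0,\varphi(1)]$.

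Choose unit vectors $\omega_k$ of the Euclidean plane and numbers $\varepsilon_k>0$ such that, with

$$d_k(\xi):=\varepsilon_k^{-1}(1-\langle\omega_k,\xi\rangle),$$

the caps $\{|\xi|\le1,\ d_k(\xi)\le1\}$ are pairwise disjoint. On $\mathbb R^2\times\mathbb R$ define

$$g(\xi,r):=\sup_k\big(\alpha_k-\sqrt{r\,d_k(\xi)}\big)_+\qquad\text{for }|\xi|\le1,\ r\ge0,$$

$$h(\xi,r):=\sup_k\big(\beta_k-\sqrt{-r\,d_k(\xi)}\big)_+\qquad\text{for }|\xi|\le1,\ r\le0,$$

with the value $+\infty$ elsewhere. These functions are l.s.c. and convex, since the geometric mean is concave.

For $|\xi|\le1$, one has $d_k(\xi)>1$ for all $k$ but at most one. Hence, as $|r|\to\infty$ with the appropriate sign, $g(\xi,r)$ and $h(\xi,r)$ decrease to $\alpha_k$ and $\beta_k$ if $\xi=\omega_k$, and to $0$ if $\xi$ is none of the $\omega_k$. In (3) the last coordinates of $a$ and $b$ can be sent to $+\infty$ and $-\infty$ simultaneously. Also, for a unit vector $\omega$, the only decomposition $(1+t)\omega=\xi_1+t\xi_2$ with $|\xi_1|,|\xi_2|\le1$ is $\xi_1=\xi_2=\omega$.

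Therefore $u((\xi,r),t)=\alpha_k+t\beta_k$ when $\xi=(1+t)\omega_k$. At the other points of the cylinder $\{|\xi|\le1+t\}$ the function $u(\cdot,t)$ vanishes, and outside it is $+\infty$. By (5), $v(\cdot,t)$ is the indicator function of this cylinder. Thus $\gamma=\varphi$. □

By Example 2.2, the convexity of $\gamma$ may fail for a nonconvex Hamiltonian. The two monotonicity properties need less.

**Theorem 3.3.** *Let $X$ be finite dimensional and let $g,H$ be arbitrary functions satisfying (4). Then $\gamma(t)/t$ is nonincreasing. If $g$ is convex, $\gamma$ is also nondecreasing.*

*In particular, if $u(\cdot,s)=v(\cdot,s)$ for some $s\in\mathbb P$, then $u(\cdot,t)=v(\cdot,t)$ for all $t\ge s$, and for all $t\in\mathbb P$ when $g$ is convex.*

*Proof.* Suppose $c:=\gamma(s)<+\infty$. It suffices to prove that $\gamma(t)$ is finite for $t\ge s$, and for all $t$ if $g$ is convex. Indeed, $\gamma$ and $\gamma_0$ then agree at $s$ and at $t$, and Proposition 2.1 applies.

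Let $\tilde u,\tilde v$ be the functions associated with the convex hull of $g$ and with $\tilde H:=H^{**}$. These data satisfy (4), and

$$v\le\tilde v\le\tilde u\le u .$$

We bound the three discrepancies separately. The gap between $\tilde u$ and $\tilde v$ is finite at $s$, hence at all times by Theorem 3.2.

Next, let $h_r:=rh(\cdot/r)$ and let $\Box$ denote infimal convolution. For $t>s$ the convexity of $h$ gives $h_t=h_s\Box h_{t-s}$. Convolving the inequality $u(\cdot,s)\le\tilde u(\cdot,s)+c$ with $h_{t-s}$ yields $u(\cdot,t)\le\tilde u(\cdot,t)+c$. If $g$ is convex, then $u=\tilde u$ at all times.

Finally, let $t\in\mathbb P$ and $\theta:=\min(1,s/t)$. Omitting the terms with a zero coefficient, we have

$$\theta(g^*+tH)^{**}+(1-\theta)g^*+(s-\theta t)\tilde H\ \le\ (g^*+sH)^{**}\ \le\ g^*+s\tilde H+c .$$

The first inequality holds because its left side is an l.s.c. convex minorant of $g^*+sH$. The second is the conjugate of $u(\cdot,s)\le v(\cdot,s)+c$. Simplifying at the points where $g^*$ and $\tilde H$ are finite, we get

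$$(g^*+tH)^{**}\le g^*+t\tilde H+c/\theta,$$

and this is trivial at the other points. Conjugation gives $\tilde v(\cdot,t)\le v(\cdot,t)+c/\theta$. □

Example 2.1 shows that the convexity of $g$ cannot be omitted from the backward assertion.

## 4. The infinite dimensional case

We now show that, in infinite dimensions, $\gamma_0$ can be any member of $\mathcal Q$ while $\Sigma$ is any analytic set. Recall that a subset of $\mathbb P$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Projections of Borel subsets of products of Polish spaces are analytic, and some analytic sets are not Borel [12, Section 14]. A precedent for this kind of result is Kaufman's realization of bounded analytic sets as point spectra of operators [11].

As in Theorem 3.2, we place independent minimization problems above the points of the unit circle $\mathbb T\subset\mathbb R^2$. The first lemma assembles them into one convex function.

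**Lemma 4.1.** *Let $E$ be a Hilbert space. Let $F:\mathbb T\times E\to\mathbb R\cup\{+\infty\}$ have compact sublevel sets, be convex in its second variable, and satisfy $F(\omega,z)\ge\|z\|^2$. Then there is an l.s.c. convex function $G$ on $\mathbb R^2\times E$, with $G(\xi,z)\ge\|z\|^2$, which is finite and continuous for $|\xi|<1$, equal to $F$ for $|\xi|=1$, and equal to $+\infty$ for $|\xi|>1$.*

*Proof.* Extend $F$ by $(1+\|z\|^2)/(1-|\xi|)$ for $|\xi|<1$ and by $+\infty$ for $|\xi|>1$, and put $G:=F^{**}$. Then

$$\|z\|^2+\iota_{\{|\xi|\le1\}}\le G\le F .$$

In particular $G$ is locally bounded, hence continuous, on $\{|\xi|<1\}$.

Fix $\omega\in\mathbb T$. The function $F(\omega,\cdot)$ is the supremum of the continuous affine functions $\ell$ satisfying $\ell<F(\omega,\cdot)$ everywhere. Given such an $\ell$, consider the closed set

$$Z:=\{(\xi,z)\in\mathbb T\times E:\ F(\xi,z)\le\ell(z)\}.$$

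On $Z$ we have $\|z\|^2\le\ell(z)$, so $\ell$ and $F$ are bounded there. Hence $Z$ is compact. Since it does not meet $\{\omega\}\times E$, for $M$ large we have

$$\ell(z)-M(1-\langle\omega,\xi\rangle)\le F(\xi,z) \tag{8}$$

on $Z$, and therefore on $\mathbb T\times E$. For $|\xi|<1$,

$$F(\xi,z)+M(1-|\xi|)\ge2\sqrt{M(1+\|z\|^2)},$$

so (8) holds everywhere if $M$ is large enough. Thus $G(\omega,\cdot)\ge\ell$, which proves $G(\omega,\cdot)=F(\omega,\cdot)$. □

The second lemma computes the two formulas after composition with an operator with dense range.

**Lemma 4.2.** *Let $F_1,F_2$ be as in Lemma 4.1, with extensions $G_1,G_2$. Let $Y$ be a Banach space and $J:Y\to E$ a continuous linear map with dense range. Let $W\subset Y$ be a closed convex set containing $0$, with $\operatorname{dom}F_2\subset\mathbb T\times\overline{J(W)}$. On $\mathbb R^2\times Y$ take the data*

$$g(\xi,y):=G_1(\xi,Jy),\qquad h(\xi,y):=G_2(\xi,Jy)+\iota_W(y),\qquad H:=h^*.$$

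*Then $u((\xi,y),t)=v((\xi,y),t)$ whenever $|\xi|\ne1+t$. If $\xi=(1+t)\omega$ with $\omega\in\mathbb T$, then*

$$u((\xi,y),t)=\inf_{J(W)}\Phi,\qquad v((\xi,y),t)=\inf_E\Phi, \tag{9}$$

*where $\Phi(z):=F_1(\omega,Jy-tz)+tF_2(\omega,z)$.*

*Proof.* For $|\xi|>1+t$ the function $u(\cdot,t)$ is $+\infty$. For $|\xi|<1+t$ it is bounded above by the continuous function $G_1(\frac{\xi}{1+t},Jy)+tG_2(\frac{\xi}{1+t},0)$. Being convex and nonnegative, it is continuous there. The first assertion follows from (5).

Let $\xi=(1+t)\omega$. Every decomposition with finite cost has both planar components equal to $\omega$, which gives the formula for $u$.

On $\mathbb R^2\times E$ define

$$\hat u(\zeta):=\inf\{G_1(\zeta_1)+tG_2(\zeta_2):\ \zeta_1+t\zeta_2=\zeta\}.$$

This function is l.s.c., because $G_1,G_2$ are nonnegative with weakly compact sublevel sets. Hence $(\xi',y')\mapsto\hat u(\xi',Jy')$ is an l.s.c. minorant of $u(\cdot,t)$. By (5),

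$$v((\xi,y),t)\ge\hat u(\xi,Jy)=\inf_E\Phi .$$

Conversely, let $\Phi(z)<+\infty$ and choose $y_n\in W$ with $Jy_n\to z$. For $0<\lambda<1$, continuity and then convexity give

$$\begin{aligned}u((\lambda\xi,y),t)&\le\lim_n\big[G_1(\lambda\omega,Jy-tJy_n)+tG_2(\lambda\omega,Jy_n)\big]\\ &\le\lambda\Phi(z)+(1-\lambda)\big[G_1(0,Jy-tz)+tG_2(0,z)\big].\end{aligned}$$

Letting $\lambda\to1$ and using (5), we obtain $v((\xi,y),t)\le\Phi(z)$. □

We next encode a nonempty analytic set $S\subset\mathbb P$ by a tree, in the usual way. Write $S=\theta(\mathbb N^{\mathbb N})$ with $\theta$ continuous, and fix a complete compatible metric on $\mathbb N^{\mathbb N}$. Choose successively finer countable partitions $\mathcal P_m$, $m\ge1$, of $\mathbb N^{\mathbb N}$ into nonempty clopen sets $O$ such that $O$ and $\theta(O)$ have diameter at most $2^{-m}$.

Let $I$ be the countably infinite set of pairs $i=(m,O)$ with $O\in\mathcal P_m$. The *level* of $i$ is $m_i:=m$. If $m>1$, its *parent* $i^-$ is the element of level $m-1$ whose set contains $O$. Pick $\tau_i\in\theta(O)\subset S$.

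A *chain* is a subset of $I$, possibly empty, which has at most one element of each level and contains the parent of each of its elements of level greater than one. The chains form a compact subset $\mathcal C$ of $\{0,1\}^I$. By completeness, infinite chains correspond to the points of $\mathbb N^{\mathbb N}$. Thus each infinite chain $c$ determines a number $\tau(c)$, and

$$|\tau_i-\tau(c)|\le2^{-m_i}\ \text{ for }i\in c,\qquad S=\{\tau(c):\ c\in\mathcal C\text{ infinite}\}. \tag{10}$$

**Lemma 4.3.** *Let $X_1$ be an infinite dimensional Banach space, and let $S,\mathcal C$ be as above. There exist a closed subspace $Y\subset X_1$, a Hilbert space $E$, a continuous linear map $J:Y\to E$ with dense range $R$, a closed convex set $W\subset Y$ containing $0$, a vector $z_0\in E\setminus R$, and continuous maps $a,b:\mathcal C\to E$ such that*

*(i) $\overline{J(W)}$ contains $b(\mathcal C)$ and the segment $[-z_0,0]$;*

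*(ii) a number $t\in\mathbb P$ belongs to $S$ if and only if there is $c\in\mathcal C$ with $b(c)\notin J(W)$ and $a(c)+tb(c)\in R$.*

*If $X_1$ is not reflexive, $W$ can be taken bounded.*

*Proof.* *General case.* By Mazur's theorem, $X_1$ contains a normalized basic sequence [1, Chapter 1]. Index it as $(e_i)_{i\in I}$. Its coefficient functionals extend to a bounded family $(e_i^*)$ in $X_1^*$. Choose $\delta_i>0$ with $\sum_i\delta_im_i(1+\tau_i)<+\infty$, and put

$$Y=W:=X_1,\qquad E:=\ell^2(I),\qquad Jy:=(\delta_i\langle e_i^*,y\rangle)_{i\in I},$$

$$a(c):=\sum_{i\in c}m_i\tau_iJe_i,\qquad b(c):=-\sum_{i\in c}m_iJe_i. \tag{11}$$

The maps $a,b$ are continuous, by uniform convergence. A vector $(\delta_i\lambda_i)_{i\in I}$ belongs to $R$ if $\sum_i|\lambda_i|<+\infty$, and does not if $(\lambda_i)$ is unbounded. Hence $R$ is dense, and $b(c)\in R$ for finite $c$. For infinite $c$, (10) gives

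$$b(c)\notin R,\qquad\qquad a(c)+tb(c)\in R\iff t=\tau(c). \tag{12}$$

This proves (ii). Assertion (i) holds for any $z_0\in E\setminus R$.

*Nonreflexive case.* By a theorem of Singer and Pełczyński ([19], [14]), a nonreflexive Banach space contains a bounded basic sequence which is not weakly null. Passing to a subsequence and rescaling, we get a bounded basic sequence $(e_i)_{i\in I}$ and $f\in X_1^*$ with $\langle f,e_i\rangle=1$ for all $i$. Let $Y$ be its closed span. The coefficient functionals $e_i^*$ form a bounded family which separates the points of $Y$.

Put $\Delta_i:=\tau_i$ if $m_i=1$, and $\Delta_i:=\tau_i-\tau_{i^-}$ otherwise. Choose $\delta_i>0$ with $\sum_i\delta_i(1+|\Delta_i|)<+\infty$, and set

$$E:=\mathbb R\times\ell^2(I),\qquad Jy:=\big(\langle f,y\rangle,(\delta_i\langle e_i^*,y\rangle)_{i\in I}\big),\qquad z_0:=(1,0).$$

Then $z_0\notin R$, and $Je_i-z_0$ is $\delta_i$ times the $i$-th unit vector of $\ell^2(I)$. In particular $Je_i\to z_0$, and $R$ is dense. Let $W$ be a closed ball of $Y$ centered at $0$ and containing all the $e_i$. Define the continuous maps

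$$a(c):=\sum_{i\in c}\Delta_i(z_0-Je_i),\qquad b(c):=-z_0 .$$

Then (i) holds, and $b(c)\notin J(W)$ for every $c$. By (10), $\sum_{i\in c}|\Delta_i|$ is finite, so $\sum_{i\in c}\Delta_ie_i$ converges in $Y$. Hence $a(c)+tb(c)\in R$ exactly when $t=\sum_{i\in c}\Delta_i$. This sum equals $0$ for the empty chain, $\tau_i\in S$ for a finite chain with last element $i$, and $\tau(c)$ for an infinite chain. Assertion (ii) follows. □

**Theorem 4.4.** *Let $X$ be an infinite dimensional Banach space, let $\varphi\in\mathcal Q$ and let $S\subset\mathbb P$ be analytic. There are closed convex data satisfying (4) such that $\gamma_0=\varphi$ and $\Sigma=S$. If $X$ is not reflexive, $H$ can be taken finite and Lipschitzian on $X^*$.*

*Proof.* Suppose first that $S\ne\emptyset$. Identify $X$ with $\mathbb R^2\times X_1$ and apply Lemma 4.3. Since $\{0,1\}^I$ is a Cantor set, we may identify $\mathcal C$ with a compact subset of the open upper half of $\mathbb T$. Choose distinct points $\omega_k$, $k\ge1$, in the lower half of $\mathbb T$, and a dense sequence $(s_k)$ in $\mathbb P$.

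Let $\kappa_0$ be an upper bound for $\|a\|^2$ and $\|b\|^2$ on $\mathcal C$, and let $\kappa_k:=k+(1+s_k)^2\|z_0\|^2$ for $k\ge1$. Define

$$\begin{aligned}&F_1(c,a(c))=F_2(c,b(c)):=\kappa_0&&\text{for }c\in\mathcal C,\\ &F_1(\omega_k,rz_0):=\kappa_k+\varphi(s_k)(1-r/s_k)&&\text{for }0\le r\le s_k,\\ &F_2(\omega_k,-rz_0):=\kappa_k&&\text{for }0\le r\le1,\end{aligned}$$

and let $F_1,F_2$ be $+\infty$ at all other points of $\mathbb T\times E$. Their sublevel sets are finite unions of compact sets, and the other assumptions of Lemmas 4.1 and 4.2 hold by construction. Take the data of Lemma 4.2, extending $g,h$ by $+\infty$ outside $\mathbb R^2\times Y$. It remains to evaluate (9) at the points $((1+t)\omega,y)$.

If $\omega=c\in\mathcal C$, then $v$ is finite exactly when $Jy=a(c)+tb(c)$. In that case $u=v$ if $b(c)\in J(W)$, and $u=+\infty$ otherwise.

If $\omega=\omega_k$, then $\Phi$ is identically $+\infty$ unless $Jy\in\mathbb Rz_0$, that is, unless $Jy=0$. When $Jy=0$, its domain consists of the points $-rz_0$ with $0\le r\le\min(1,s_k/t)$, and

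$$\Phi(-rz_0)=(1+t)\kappa_k+\varphi(s_k)(1-tr/s_k).$$

Only $r=0$ gives a point of $J(W)$. Thus $u$ and $v$ are both finite, and

$$u-v=\varphi(s_k)\min(1,t/s_k).$$

For every other $\omega$, both functions are $+\infty$.

By Lemma 4.3(ii), we conclude that $\Sigma=S$. Moreover,

$$\gamma_0(t)=\sup_k\varphi(s_k)\min(1,t/s_k)=\varphi(t).$$

Indeed, each term is at most $\varphi(t)$ because $\varphi\in\mathcal Q$, and for $s_k\ge t$ it is at least $\varphi(t)t/s_k$.

If $S=\emptyset$, apply Lemma 4.3 to the set $\{1\}$ and omit the first line in the definition of $F_1,F_2$. Finally, if $X$ is not reflexive, neither is $X_1$, and we can take $W$ bounded. Then $h$ is nonnegative with bounded domain, so $H=h^*$ is finite and Lipschitzian. □

When $H$ is finite everywhere, the qualification condition of [15, Theorem 5.4] is satisfied. For closed convex data with such a Hamiltonian, the gap therefore vanishes in every reflexive space. Theorem 4.4 shows how completely that conclusion fails in each nonreflexive space.

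**Corollary 4.5.** *Let $X$ be infinite dimensional, separable and reflexive. A function $\gamma:\mathbb P\to[0,+\infty]$ is the gap function of closed convex data on $X$ if and only if there are $\varphi\in\mathcal Q$ and an analytic set $S\subset\mathbb P$ such that $\gamma=+\infty$ on $S$ and $\gamma=\varphi$ on $\mathbb P\setminus S$.*

*In particular, the sets $\{t\in\mathbb P:u(\cdot,t)=v(\cdot,t)\}$ arising from such data are exactly the complements of the analytic subsets of $\mathbb P$.*

*Proof.* Sufficiency is Theorem 4.4. For necessity, take $S=\mathbb P$ if $\gamma_0\equiv+\infty$. Otherwise $\gamma_0\in\mathcal Q$ by Proposition 2.1, and we only have to show that $\Sigma$ is analytic.

The domain of the l.s.c. function $v$ is an $F_\sigma$ subset of $X\times\mathbb P$. By reflexivity, $\operatorname{dom}g\times\operatorname{dom}h\times\mathbb P$ is a countable union of weakly compact sets. The domain of $u$ is its image under the weakly continuous map $(a,b,t)\mapsto(a+tb,t)$, so it is also an $F_\sigma$ set. Hence $\Sigma$ is the projection of the Borel subset $\operatorname{dom}v\setminus\operatorname{dom}u$ of the Polish space $X\times\mathbb P$.

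The last assertion follows because a member of $\mathcal Q$ vanishes either everywhere or nowhere. □

## 5. Exactness and attainable sets

We say that (3) is *exact at time $t$* if its infimum is attained for every $x\in\operatorname{dom}u(\cdot,t)$. This is the property from which [15, Proposition 3.1] deduces that $u$ is a supersolution.

Exactness is related to the closedness of the set $A+tB$ of points attainable at time $t$ from $A$ with velocities in a closed convex set $B$. Classical conditions for a Minkowski sum to be closed are given in [18, Section 9]; see [17] for connections with the closedness of convex hulls. Here we consider the dependence on $t$.

**Proposition 5.1.** *Let $X$ be finite dimensional.*

*(a) If $A,B\subset X$ are nonempty convex sets and $A+tB$ is closed for one $t\in\mathbb P$, then it is closed for every $t\in\mathbb P$.*

*(b) Suppose the data are closed convex. If at one time $u$ and $v$ coincide and (3) is exact, then the same holds at every time.*

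*Proof.* For (a), apply Lemma 3.1 with $f_1=\iota_A$, $f_2=\iota_B$ and $\phi_i=f_i^*$ on the set $D=\operatorname{dom}f_1^*\cap\operatorname{dom}f_2^*$, which contains $0$. Then $u_t$ and $v_t$ are the indicator functions of $A+tB$ and of its closure. A function of the form (6) which vanishes once vanishes identically.

For (b), the set $\operatorname{epi}g+t\operatorname{epi}h$ lies between the strict epigraph and the epigraph of $u(\cdot,t)$. By (5), its closure is $\operatorname{epi}v(\cdot,t)$. It is therefore closed if and only if $u(\cdot,t)=v(\cdot,t)$ and (3) is exact at time $t$. Now apply (a) in $X\times\mathbb R$. □

In infinite dimensions, exactness can fail on any analytic set of times even when there is no gap.

**Theorem 5.2.** *Let $X$ be an infinite dimensional Banach space and let $S\subset\mathbb P$ be analytic. There are Lipschitzian convex functions $g,h$ on $X$, bounded below, such that, with $H=h^*$, one has $u=v$ on $X\times\mathbb P$, and (3) is exact at time $t$ if and only if $t\notin S$.*

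*Proof.* If $S=\emptyset$, take $g=h=0$. Otherwise, use the tree $I$ of Section 4. Proceeding level by level, choose $\omega_i\in\mathbb T$ and $\varepsilon_i\in(0,1)$, with $\sum_i\varepsilon_i<+\infty$, as follows. Put

$$\ell_i(\pi):=\varepsilon_i^{-1}(1-\langle\omega_i,\pi\rangle)-1\quad(\pi\in\mathbb R^2),\qquad Q_i:=\{\pi\in\mathbb T:\ \ell_i(\pi)\le0\}.$$

We require that the arcs $Q_i$ of a given level be disjoint, and that $Q_i$ lie in the interior of $Q_{i^-}$ relative to $\mathbb T$. Then, for $\pi\in\mathbb T$, the set $c(\pi):=\{i:\pi\in Q_i\}$ is a chain. If it is infinite, $\ell_i(\pi)<0$ for all $i\in c(\pi)$. By compactness, every infinite chain is of the form $c(\pi)$.

Write $X=\mathbb R^2\times X_1$. Take $E=\ell^2(I)$, $J$, $R$, $a$, $b$ as in the general case of Lemma 4.3, with $\delta_i$ so small that $\sum_i\delta_im_i(1+\tau_i)/\varepsilon_i<+\infty$. On the Hilbert space $\hat E:=\mathbb R^2\times E$, the functions

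$$\phi_1(\pi,\eta):=\sum_i\delta_im_i\tau_i\max(\eta_i,\ell_i(\pi)),\qquad \phi_2(\pi,\eta):=\sum_i\delta_im_i\max(-\eta_i,\ell_i(\pi))$$

are convex and Lipschitzian. Let $C$ be the closed unit ball of $\hat E$, and put

$$G_j:=(\phi_j+\iota_C)^*,\qquad \hat J(\xi,y):=(\xi,Jy),\qquad g:=G_1\circ\hat J,\qquad h:=G_2\circ\hat J .$$

The functions $g,h$ are convex, Lipschitzian and bounded below. Hence $u(\cdot,t)$ is Lipschitzian, and $u=v$ by (5).

Fix $t$, and let $\hat u(\zeta):=\inf\{G_1(\zeta_1)+tG_2(\zeta_2):\zeta_1+t\zeta_2=\zeta\}$ on $\hat E$. The range $\mathbb R^2\times R$ of $\hat J$ is dense and $G_1,G_2$ are continuous, so $u(x,t)=\hat u(\hat Jx)$. Thus the infimum (3) is attained at $x$ if and only if $\zeta:=\hat Jx$ has an optimal decomposition with $\zeta_2\in\mathbb R^2\times R$.

The continuous convex function $\hat u$ is subdifferentiable everywhere, and its conjugate is $\phi_1+t\phi_2+\iota_C$. Let $N_C(p)$ denote the normal cone to $C$ at $p$. By the sum rule, $p\in\partial\hat u(\zeta)$ if and only if $p\in C$ and

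$$\zeta\in\partial\phi_1(p)+t\,\partial\phi_2(p)+N_C(p). \tag{13}$$

For such a $p$, the equality case of the Fenchel inequality shows that a decomposition $\zeta=\zeta_1+t\zeta_2$ is optimal if and only if

$$\zeta_j\in\partial\phi_j(p)+N_C(p),\qquad j=1,2. \tag{14}$$

Write $p=(\pi,\eta)\in C$. If $\ell_i(\pi)>|\eta_i|$, the partial derivatives of $\phi_1,\phi_2$ with respect to $\eta_i$ vanish at $p$. If $\ell_i(\pi)<0=\eta_i$, they equal $\delta_im_i\tau_i$ and $-\delta_im_i$. Since $|\pi|=1$ forces $\eta=0$, there are two cases.

*First case: $|\pi|<1$, or $|\pi|=1$ and $c(\pi)$ is finite.* Then $\ell_i(\pi)>|\eta_i|$ for all but finitely many $i$. Hence $\partial\phi_2(p)\subset\mathbb R^2\times R$. Assigning the normal component in (13) to $\zeta_1$, we obtain an optimal decomposition with $\zeta_2\in\partial\phi_2(p)$. The infimum (3) is attained.

*Second case: $|\pi|=1$ and $c:=c(\pi)$ is infinite.* Then $N_C(p)=\mathbb R_+(\pi,0)$ and, by (11),

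$$\partial\phi_1(p)\subset\mathbb R^2\times\{a(c)\},\qquad\partial\phi_2(p)\subset\mathbb R^2\times\{b(c)\}. \tag{15}$$

Since $b(c)\notin R$, (14) shows that the infimum (3) is not attained. Since $\zeta\in\mathbb R^2\times R$, (13) gives $a(c)+tb(c)\in R$. By (12), $t=\tau(c)\in S$.

Thus (3) is exact at every time outside $S$. Conversely, let $t\in S$. Choose an infinite chain $c=c(\pi)$ with $\tau(c)=t$, put $p:=(\pi,0)$, and take any $\zeta\in\partial\phi_1(p)+t\,\partial\phi_2(p)$. By (12) and (15), $\zeta=\hat Jx$ for some $x\in X$. By (13), $p\in\partial\hat u(\zeta)$. The second case applies, so the infimum (3) is not attained at $x$. □

**Corollary 5.3.** *Let $X$ be an infinite dimensional Banach space and let $S\subset\mathbb P$ be analytic. There are closed convex sets $A,B\subset X$ with nonempty interiors such that*

$$\{t\in\mathbb P:\ A+tB\text{ is not closed}\}=S .$$

*Conversely, if $X$ is separable and reflexive, the set on the left is analytic for all nonempty closed convex sets $A,B\subset X$.*

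*Proof.* Write $X=X'\times\mathbb R$, apply Theorem 5.2 on $X'$, and take $A:=\operatorname{epi}g$ and $B:=\operatorname{epi}h$. As in the proof of Proposition 5.1(b), $A+tB$ is closed if and only if (3) is exact at time $t$.

For the converse, take $g=\iota_A$ and $h=\iota_B$. The set in question is then $\Sigma$, which was shown to be analytic in the proof of Corollary 4.5. □

**Remark.** Proposition 5.1 and the case $S=\{2\}$ of Corollary 5.3 characterize finite dimension. A Banach space is finite dimensional if and only if, for all closed convex subsets $A$ and $B$, the closedness of $A+B$ implies that of $A+2B$.
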